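# Paying for Votes: Stable and Efficient Committee Decisions with Irrevocable Vote-Contingent Promises

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a committee with complete information and transferable utility. Before voting, members promise payments to one another, and a promise cannot be withdrawn without the recipient's consent. For two alternatives and a quota rule, Lazrak and Zhang showed that promises contingent on the *outcome* lead to efficient strong equilibria. They left open whether this holds when a promise depends on the *recipient's own vote*. We prove that it does, for every finite voting procedure and every selection of Nash equilibria in the voting stage. We characterize exactly the equilibria that withstand every equilibrium continuation of a deviation. For a binary decision taken by simple majority among $I$ members, at least two of whom oppose the efficient reform, the least gross amount promised in these equilibria is $2-O(1/I)$ times the opponents' loss. Outcome-contingent promises never need to exceed that loss. Under sincere voting, we also extend the original characterization to any number of alternatives and all unanimous monotone rules based on first choices.

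**Keywords:** vote buying, strong Nash equilibrium, equilibrium selection, Coase theorem, transfer minimization

**JEL Codes:** C72, D70, D72

## 1 Introduction

A committee member who wants to influence a decision can pay for a result or pay for a ballot. An amendment that takes effect only if a bill passes is a payment of the first kind. A favor owed to a colleague for voting yes is a payment of the second kind. The incentives differ. A payment for a result changes which alternative the recipient prefers. A payment for a ballot, however small, changes the vote of a recipient who has no other offer and does not expect to be pivotal. One may therefore suspect that a committee in which ballots are for sale has no stable agreement at all.

Lazrak and Zhang (2023), henceforth LZ, study payments for results. Their committee chooses between a reform and the status quo by a quota rule. Coalitions may revise their promises, but may not reduce one without the recipient's consent. The main theorem of LZ (their Proposition 2) shows that strong equilibria exist, are efficient, and are described by linear inequalities. In their Section 4, they leave open whether strong equilibria exist when payments depend on the recipients' votes, and they mention payments contingent on the whole voting profile as a further possibility. With such payments sincere voting need not be an equilibrium, and the voting stage may have many equilibria, including mixed ones.

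We keep the LZ definition of a coalitional deviation and answer the question. Our first result is that strong equilibria exist and are efficient under both forms of payment (Proposition 1). This holds for any finite set of alternatives, any voting procedure with finitely many ballots, and any selection of equilibria in the voting stage. The reason is that a promise to pay for a vote insures the promiser. If the vote is bought away, she keeps her money.

Our second result is a characterization. Call an equilibrium *robust* if no coalition gains from a deviation, whichever voting equilibrium follows it. With payments for ballots, robustness is equivalent to an explicit family of inequalities (Proposition 2). For a binary decision with a monotone rule and at least two opponents, the robust systems of rewards for yes votes form a polyhedron, which we describe (Proposition 3).

Our third result measures how much must be promised in this binary setting (Proposition 4). Let $U^S$ be the opponents' total loss from the reform, and suppose that $h<I$ of the $I$ votes are needed to defeat it. The least total of robust rewards for yes votes lies between $\frac{I}{h+1}U^S$ and $\frac{I-1}{h}U^S$, and both bounds are attained. Under simple majority it is asymptotically $2U^S$, even if no votes may also be rewarded. In LZ, the minimal total is at most $U^S$ and can be zero.

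Finally, the same accounting applies to payments for results under sincere voting. It extends the LZ characterization to many alternatives under any unanimous monotone rule that counts first choices, such as plurality or weighted plurality (Proposition 5).

**Related literature.** Apart from LZ, the closest paper is Kavner (2026), who studies outcome-contingent transfers with many alternatives. He characterizes and constructs individually rational strong equilibria for the consensus rule. For other anonymous monotone rules he gives a necessary condition for a deviation. His coalitions may withdraw promises and vote strategically, so his results and Proposition 5 concern different equilibrium concepts. His transfers do not depend on individual ballots.

Jackson and Wilkie (2005) show that side payments contingent on action profiles can fail to deliver efficiency when players revise their offers freely. Geffner, Oesterheld and Conitzer (2025) restore efficiency in subgame perfect equilibrium through a protocol of small, staged commitments. Goranko and Turrini (2012) study offers contingent on the recipient's action. The mutual subsidies in our existence proof are an old device, found in Guttman (1978) and Varian (1994). Our point is that irrevocable subsidies protect against every coalition and every continuation.

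We borrow three further ideas. Non-pivotal votes are cheap, as in Dal Bó (2007) and Louis-Sidois and Musolff (2024). Promises that are never executed can make an action dominant, as in Monderer and Tennenholtz (2004) and Dal Bó (2007). Spreading payments over more voters than needed deters counteroffers, as in Groseclose and Snyder (1996).

Sections 2 and 3 present the model and the equilibria, and Section 4 discusses the assumptions. Section 5 establishes existence and the characterization. Section 6 studies minimal promises, Section 7 returns to outcome-contingent promises, and Section 8 concludes. All proofs are in the appendix.

## 2 The model

A committee $\mathbb I=\{1,\dots,I\}$, with $I\ge2$, chooses from a finite set $\mathcal O$ of alternatives. Member $i$ has utility $u_i(a)$ for $a\in\mathcal O$. Let $W(a)=\sum_i u_i(a)$ and $W^*=\max_a W(a)$. We write $r^+=\max\{r,0\}$ and $r^-=\max\{-r,0\}$. For a vector $p\in\mathbb R^I$ and $F\subseteq\mathbb I$, we write $p(F)=\sum_{k\in F}p_k$.

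*Stage 2: Voting.* Each member $i$ casts a ballot $v_i$ from a finite set $X_i$. A rule $f$ maps $X=\prod_iX_i$ onto $\mathcal O$. Members may randomize independently.

*Stage 1: Promises.* Each member $i$ announces functions $t_{ij}:X\to\mathbb R_+$, with $t_{ii}=0$, and we let $t_i=(t_{ij})_j$. Promises are enforced, so the voting game $G(t)$ has payoffs

$$\pi_i(v,t)=u_i(f(v))+\sum_j t_{ji}(v)-\sum_j t_{ij}(v).\tag{1}$$

For a mixed profile $\sigma$, let $\pi_i(\sigma,t)$ and $W(\sigma)$ be the expectations of $\pi_i(v,t)$ and $W(f(v))$. Then $\sum_i\pi_i(\sigma,t)=W(\sigma)$.

We consider three regimes. In each, the restriction applies to initial promises and to deviations.

- *Vote-contingent promises:* $t_{ij}(v)$ depends only on the recipient's ballot $v_j$.
- *Profile-contingent promises:* $t_{ij}(v)$ is unrestricted.
- *Outcome-contingent promises:* $t_{ij}(v)$ depends only on $f(v)$.

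The third regime is that of LZ, and we take it up in Section 7.

## 3 Definitions of the equilibria

A *deviation* from $t$ is a profile $\tilde t\ne t$ allowed by the regime. Following LZ, its coalition consists of the members who change their promises and the members whose consent is needed:

$$\mathcal C=\{i:\tilde t_i\ne t_i\}\cup\{i:\tilde t_{ji}(v)<t_{ji}(v)\text{ for some }j,v\}.\tag{2}$$

A *selection* $e$ assigns to each $t$ a Nash equilibrium $e(t)$ of $G(t)$, possibly mixed. The profile $t$ is a **strong equilibrium under $e$** if there is no deviation $\tilde t$ with

$$\pi_i(e(\tilde t),\tilde t)>\pi_i(e(t),t)\quad\text{for all }i\in\mathcal C.$$

This is the LZ adaptation of Aumann's (1959) concept, with $e$ in place of sincere voting.

Let $\sigma$ be a Nash equilibrium of $G(t)$. The pair $(t,\sigma)$ is a **robust equilibrium** if $t$ is a strong equilibrium under every selection with $e(t)=\sigma$. Equivalently, no deviation $\tilde t$ and Nash equilibrium of $G(\tilde t)$ make all members of $\mathcal C$ strictly better off.

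Member $j$'s best-reply payoff against a mixed profile $\tau$ is

$$B_j(\tau,t)=\max_{v_j\in X_j}\pi_j((v_j,\tau_{-j}),t).$$

It limits what a coalition can take from her.

**Lemma 1.** *Let $\tilde t$ be a deviation from $t$ with coalition $\mathcal C$, and let $j\notin\mathcal C$. Then $\pi_j(v,\tilde t)\ge\pi_j(v,t)$ for all $v$. If $\tau$ is a Nash equilibrium of $G(\tilde t)$, then $\pi_j(\tau,\tilde t)\ge B_j(\tau,t)$.*

## 4 Discussion of the assumptions

*Commitment.* We retain the LZ assumptions of complete information, transferable utility without budget limits, and no unilateral retraction. The last one is what yields Lemma 1. Vote-contingent promises also require observable ballots.

*Equilibrium selection.* Robustness lets a deviating coalition count on its preferred voting equilibrium. It is a demanding requirement, which strengthens an existence result but could weaken a lower bound on promises. We address this in two ways. Existence and efficiency are proved for each selection. Our lower bounds also hold for each selection when coalitions may deviate to profile-contingent promises.

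## 5 Equilibrium characterization

We first answer the question of LZ.

**Proposition 1. [Existence and efficiency]** *Let promises be vote-contingent or profile-contingent. For every rule $f$ and every selection $e$, the payoff vectors of the strong equilibria under $e$ are exactly the vectors $z\in\mathbb R^I$ with $\sum_i z_i=W^*$.*

*Each such $z$ is attained by a robust equilibrium $(t,v^*)$ in which $t$ is vote-contingent and every ballot $v_i^*$ is strictly dominant in $G(t)$.*

Thus a single system of promises works for all selections. We may choose $z$ so that nobody is worse off than in a given equilibrium of the game without promises.

**Example 1.** Three members vote on a reform by majority. Their gains from it are $(-3,2,2)$. Each promises each of the others $4$ for a yes vote. Voting yes is strictly dominant, and the payments cancel. If members 1 and 2 vote no, member 3 loses the reform, worth $2$, but saves $8$. More generally, a yes vote guarantees each member her equilibrium payoff. By Lemma 1, a coalition can take nothing from outsiders. It cannot increase total utility either, so it cannot block.

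Such full insurance is not necessary. A coalition $\mathcal C$ that wants to move play from $\sigma$ to $\tau$ must give each of its members more than her current payoff, and each outsider at least her best-reply payoff. It cannot afford this when

$$\sum_{i\in\mathcal C}\pi_i(\sigma,t)+\sum_{j\notin\mathcal C}B_j(\tau,t)\ \ge\ W(\tau).\tag{3}$$

With vote-contingent promises there is only one other obstacle: a member who acts alone cannot change her own incentives. Call $(\mathcal C,\tau)$ *admissible* if either $|\mathcal C|\ge2$, or $\mathcal C=\{i\}$ and $\tau_i$ is a best reply to $\tau_{-i}$ in $G(t)$.

**Proposition 2. [Characterization]** *Let $\sigma$ be a Nash equilibrium of $G(t)$.*

*(i) With vote-contingent promises, $(t,\sigma)$ is robust if and only if (3) holds for every admissible pair $(\mathcal C,\tau)$.*

*(ii) With profile-contingent promises, $(t,\sigma)$ is robust if (3) holds for all nonempty $\mathcal C$ and all mixed $\tau$. Conversely, if $t$ is a strong equilibrium under some selection with $e(t)=\sigma$, then (3) holds for all nonempty $\mathcal C$ and all pure $\tau$. The two conditions are equivalent if each member has a ballot that is a best reply to every profile in $G(t)$.*

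Both parts test stability using only the game $G(t)$. There is no need to compute the equilibria of the games that deviations create.

## 6 Equilibria with minimal promises

In this section the decision is binary. Let $\mathcal O=\{R,S\}$ and $X_i=\{0,1\}$, where $1$ is a vote for the reform $R$. Normalize $u_i(S)=0$, write $u_i=u_i(R)$, and assume $W^*=\sum_i u_i>0$. Set

$$U^R=\sum_i u_i^+,\qquad U^S=\sum_i u_i^-,\qquad \mathcal C^S=\{i:u_i<0\}.$$

We assume throughout the section that there are at least two opponents, $|\mathcal C^S|\ge2$.

Let $\mathcal D$ be the family of sets $F$ such that the reform fails when exactly the members of $F$ vote no. We assume that the rule is monotone, meaning that $\mathcal D$ is closed under supersets. For $F\in\mathcal D$, the pivotal no voters form the set

$$\operatorname{piv}(F)=\{j\in F:F\setminus\{j\}\notin\mathcal D\}.$$

Under a quota rule that requires $\kappa$ yes votes, $\mathcal D=\{F:|F|\ge h\}$ with $h=I-\kappa+1$.

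Call a vote-contingent profile $t$ **stable** if at least one of the following holds:

- (a) it is part of a robust equilibrium in the vote-contingent regime;
- (b) it is a strong equilibrium under some selection in the profile-contingent regime.

LZ minimize over promises contingent on the reform. The counterpart here is a *one-sided* profile $t_{jk}(v)=x_{jk}v_k$, where $x_{jk}\ge0$ and $x_{jj}=0$. Then $x_j(F)=\sum_{k\in F}x_{jk}$ is what member $j$ saves when $F$ votes no.

**Proposition 3. [Stable rewards for yes votes]** *For a one-sided profile $x$, each of (a) and (b) is equivalent to*

$$\sum_{j\in\operatorname{piv}(F)}u_j^+\ +\sum_{j\in\mathbb I\setminus\operatorname{piv}(F)}\min\{u_j^+,x_j(F)\}\ \ge\ U^S\qquad\text{for all }F\in\mathcal D.\tag{4}$$

*If (4) holds, then $x$ with a unanimous yes vote is robust in both regimes.*

Condition (4) defines a convex polyhedron. Its left side is the cost of defeating the reform with the votes of $F$. A pivotal supporter must be compensated in full. Any other supporter costs the smaller of two amounts: her stake, if she joins the coalition, or her savings, if she is left out. Stability requires this cost to exhaust the opponents' gain.

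For a vote-contingent profile, write $t_{jk}(v_k)$ for the promise from $j$ to $k$. The gross amount promised is

$$\mathcal T(t)=\sum_{j,k}\big(t_{jk}(0)+t_{jk}(1)\big).$$

We use gross amounts because promises that cancel in equilibrium still provide insurance, as Example 1 shows. In LZ, the total transfer associated with a vector of net transfers is the least gross amount that generates it, so the two measures are comparable.

Let $\mathcal T_R$ be the infimum of $\mathcal T$ over stable one-sided profiles. Let $\mathcal T_*$ be its infimum over all stable vote-contingent profiles. For a family $\mathcal F$ of sets, define

$$\nu(\mathcal F)=\min\{p(\mathbb I):p\ge0,\ p(F)\ge1\text{ for all }F\in\mathcal F\}.$$

This is the covering program behind the cost of stability of Bachrach et al. (2009). Let $\mathcal D^\circ=\{F\in\mathcal D:\operatorname{piv}(F)=\emptyset\}$.

**Proposition 4. [The size of minimal promises]**

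*(i) The stable one-sided profiles with $\mathcal T=\mathcal T_R$ form a nonempty compact convex set, and*

$$\nu(\mathcal D^\circ)\,U^S\le\mathcal T_R\le\nu(\mathcal D)\,U^S.$$

*(ii) Under a quota rule with $\kappa\ge2$,*

$$\frac{I}{h+1}\,U^S\le\mathcal T_R\le\frac{I-1}{h}\,U^S.$$

*The lower bound is attained if at least $\kappa$ members have $u_j\ge U^S$. The upper bound is attained if exactly one member has $u_j>0$.*

*(iii) Under a quota rule with $4\le h\le\kappa$, we have $\mathcal T_*\ge\frac{I-3}{\kappa}U^S$. In particular, under simple majority, $\kappa=\lfloor I/2\rfloor+1$, with $I\ge7$,*

$$\Big(2-\frac{10}{I+2}\Big)U^S\le\mathcal T_*\le\mathcal T_R\le\Big(2-\frac2I\Big)U^S.$$

The factor two has a simple source. About half of the votes suffice to defeat the reform, and the opponents choose which half to buy. Every such half must therefore carry rewards of about $U^S$. Part (iii) shows that, in a large majority committee, rewarding no votes or letting members randomize saves only a vanishing fraction.

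**Example 2.** Let $I=5$, $\kappa=3$ and $u=(-1,-1,3,3,3)$. Every three members have a positive total stake, so no promises are needed in the LZ model. With vote-contingent promises, the zero profile is not robust. The opponents can offer each supporter a small reward for voting no, and unanimous rejection is then an equilibrium. Proposition 4(ii) gives $\mathcal T_R=5/2$. This total is reached when each member is promised $1/2$ for a yes vote by a supporter other than herself.

## 7 Outcome-contingent promises with many alternatives

We return to an arbitrary finite set $\mathcal O$ and let promises depend only on the outcome. Write $w_i^t(c)$ for member $i$'s payoff when $c$ is chosen. Ballots are strict rankings of $\mathcal O$. As in LZ, voting is sincere: member $i$ ranks the alternatives by $w_i^t$, and ties are broken by a fixed common order. With more than two alternatives, sincerity is a behavioral assumption. Let $O(t)$ be the resulting outcome. The profile $t$ is a *strong equilibrium* if no deviation strictly raises $w_i^t(O(t))$ for all members of the coalition (2).

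The rule is *unanimous* if an alternative that everyone ranks first wins. It is *monotone* if the winner still wins after being moved to the top of a ballot. For a ballot profile $P$, let

$$\varphi_j(P)=\max\{w_j^t(c):c=f(P)\text{ or }P_j\text{ ranks }c\text{ below }f(P)\}.$$

This quantity plays the role of $B_j$, and the counterpart of (3) is

$$\sum_j\min\{w_j^t(O(t)),\varphi_j(P)\}\ \ge\ W(f(P)).\tag{5}$$

**Proposition 5. [Many alternatives]** *Let $f$ be unanimous and let voting be sincere.*

*(i) Strong equilibria exist, and all of them are efficient. If (5) holds for every $P$, then $t$ is a strong equilibrium.*

*(ii) If $f$ is monotone, every strong equilibrium satisfies (5) at each $P$ where at least one member cannot change the winner by changing her ballot.*

*(iii) If $f$ is monotone and depends only on first choices, then $t$ is a strong equilibrium if and only if*

$$\sum_{i\in K}\big(w_i^t(O(t))-w_i^t(b)\big)\ge0\tag{6}$$

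*for every $b\in\mathcal O$ and every set $K$ that contains all the members who rank $b$ first in some profile electing $b$.*

Part (iii) contains Proposition 2 of LZ. In their model, (6) with $K=\mathbb I$ forces $O(t)=R$. The remaining conditions are $\sum_{i\in K}(w_i^t(R)-w_i^t(S))\ge0$ for $|K|\ge h$, which are their inequalities. Conversely, those inequalities force $O(t)=R$, because indifferent members vote for $R$.

**Example 3.** Consider plurality with $m$ alternatives, and suppose that $b$ loses ties to $r_b$ of them. It can win with $k$ votes exactly when $I-k\le(m-1)k-r_b$. Hence (6) must hold for all $K$ with $|K|\ge\lceil(I+r_b)/m\rceil$. A group of about $I/m$ members is a threat, because it can scatter the other votes with promises on alternatives that will lose.

## 8 Conclusion

When promises cannot be withdrawn unilaterally, paying for ballots yields stable and efficient decisions, whatever the voting rule and the equilibrium selection. The form of the promise affects how much must be pledged. In a large majority committee with at least two opponents, robust payments for ballots require gross promises of about twice the opponents' loss, while payments for results require at most that loss.

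Two questions remain. We have not described all the strong equilibria of the vote-contingent regime under a fixed selection, and some of them may be cheaper than the robust ones. For monotone rules that use full rankings, Proposition 5 leaves a gap at profiles where every ballot is pivotal.

## Appendix: Proofs

Let $\delta\in\mathbb R^I$ sum to zero. To *settle* $\delta$ is to add a promise of $\delta_i^-\delta_j^+/\sum_k\delta_k^+$ from each $i$ to each $j$, or nothing if $\delta=0$. This produces the net transfer $\delta$, and only members with $\delta_i<0$ make new promises. Unconditional promises are allowed in every regime and do not affect best replies.

**Proof of Lemma 1.** By (2), member $j$ pays the same amounts under $\tilde t$ as under $t$, and receives at least as much. This gives the first claim. In a Nash equilibrium $\tau$ of $G(\tilde t)$, we then have $\pi_j(\tau,\tilde t)=B_j(\tau,\tilde t)\ge B_j(\tau,t)$. ∎

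**Proof of Proposition 1.** Fix $z$ with $\sum_i z_i=W^*$. Choose $v^*$ with $W(f(v^*))=W^*$, and choose $M>\max_{i,a,b}|u_i(a)-u_i(b)|$. Let each $i$ promise $M\mathbf 1_{v_j=v_j^*}$ to each $j\ne i$, and settle $(z_i-u_i(f(v^*)))_i$ unconditionally. The resulting profile $t^z$ is vote-contingent, and

$$\pi_i(v,t^z)=z_i+u_i(f(v))-u_i(f(v^*))+M\,|\{j\ne i:v_j\ne v_j^*\}|-(I-1)M\,\mathbf 1_{v_i\ne v_i^*}.$$

Thus $v_i^*$ is strictly dominant, and $e(t^z)=v^*$ for every selection. The ballot $v_i^*$ yields $z_i$ if $v_{-i}=v_{-i}^*$, and more than $z_i$ otherwise. Hence $B_i(\tau,t^z)\ge z_i$ for all $\tau$.

By Lemma 1, each outsider $j$ gets at least $z_j$ in any equilibrium that follows a deviation. If every $i\in\mathcal C$ got more than $z_i$, total payoffs would exceed $W^*$. So $(t^z,v^*)$ is robust in both regimes.

Conversely, suppose that $\sum_i\pi_i(e(t),t)<W^*$. Choose $z$ with sum $W^*$ and $z_i>\pi_i(e(t),t)$ for all $i$. The deviation $t^z$ benefits everyone, so $t$ is not a strong equilibrium under $e$. ∎

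**Proof of Proposition 2.** We proceed in three steps.

**Step 1: Sufficiency.** Suppose that a deviation $\tilde t$ and an equilibrium $\tau$ of $G(\tilde t)$ benefit all members of $\mathcal C$. By Lemma 1,

$$W(\tau)=\sum_i\pi_i(\tau,\tilde t)>\sum_{i\in\mathcal C}\pi_i(\sigma,t)+\sum_{j\notin\mathcal C}B_j(\tau,t),$$

so (3) fails. Suppose further that promises are vote-contingent and $\mathcal C=\{i\}$. The promises made to $i$ are unchanged, and her own promises do not depend on $v_i$. Her best replies are therefore the same in $G(t)$ and $G(\tilde t)$, and $(\mathcal C,\tau)$ is admissible. This proves sufficiency in both parts.

**Step 2: Necessity in (i).** Let (3) fail at an admissible pair $(\mathcal C,\tau)$. Define

$$g_j(v_j)=B_j(\tau,t)-\pi_j((v_j,\tau_{-j}),t)\ge0.$$

Suppose first that $|\mathcal C|\ge2$. For each $j\in\mathbb I$, let one member of $\mathcal C\setminus\{j\}$ add $g_j(v_j)$ to her promise to $j$. What a member pays does not depend on her own ballot. Every member is therefore indifferent among all her ballots against $\tau$, and $\tau$ is a Nash equilibrium of the new game.

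Each outsider $j$ gets exactly $B_j(\tau,t)$. The members of $\mathcal C$ get $W(\tau)-\sum_{j\notin\mathcal C}B_j(\tau,t)$ in total, which exceeds their previous total. An unconditional settlement within $\mathcal C$ makes each of them strictly better off. Adding equal and opposite unconditional promises between two members of $\mathcal C$ ensures that $\tilde t\ne t$. Nothing is retracted, so the coalition of the deviation is a nonempty subset of $\mathcal C$. Hence $(t,\sigma)$ is not robust.

If $\mathcal C=\{i\}$, let $i$ add $g_j(v_j)+\varepsilon$ to her promise to each $j\ne i$. The others are indifferent among their ballots against $\tau$, and $\tau_i$ remains a best reply by admissibility. So $\tau$ is an equilibrium. For small $\varepsilon>0$, member $i$ gains because (3) fails.

**Step 3: Necessity in (ii).** Let (3) fail for a nonempty $\mathcal C$ and a pure profile $v$. One member of $\mathcal C$ adds, for each outsider $j$, the promise

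$$v'\longmapsto\mathbf 1_{v_j'=v_j}\big(B_j(v',t)-\pi_j(v',t)+\varepsilon\big).$$

Against any $v'_{-j}$, the ballot $v_j$ now yields $B_j(v',t)+\varepsilon$, so it is strictly dominant. Next, each $i\in\mathcal C$ adds the promise $L\mathbf 1_{v_i'\ne v_i}$ to some other committee member. This does not affect the recipient's best replies. For large $L>0$, it makes $v_i$ strictly dominant for $i$.

The new game has the unique equilibrium $v$, at which each outsider $j$ gets $B_j(v,t)+\varepsilon$. For small $\varepsilon>0$, the members of $\mathcal C$ gain in total, and an unconditional settlement among them makes each of them gain. This deviation blocks under every selection with $e(t)=\sigma$.

Finally, suppose that each member has a ballot that is always a best reply. Then $B_j(\tau,t)$ is the expectation of $B_j(v,t)$ under $\tau$. Taking expectations in (3) for pure profiles gives (3) for mixed profiles. ∎

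Propositions 1 and 2 have the following consequence, which is all we use about stability.

> **(S)** If $t$ is stable, then $G(t)$ has a Nash equilibrium $\sigma$ that passes the reform with probability one and satisfies (3) for all pure $\tau$ and all $\mathcal C$ with $|\mathcal C|\ge2$.

In the next two proofs, $\sigma_k$ denotes the probability that $k$ votes yes.

**Proof of Proposition 3.** Let $b_k=\sum_j x_{jk}$, and let $z_j$ be member $j$'s payoff under a unanimous yes vote. If $F$ is the set of no voters in $v$, then

$$\pi_j((1,v_{-j}),t)=z_j-u_j\mathbf 1_{F\setminus\{j\}\in\mathcal D}+x_j(F).\tag{7}$$

Put $\ell_j(F)=\mathbf 1_{F\setminus\{j\}\in\mathcal D}\,(u_j-x_j(F))^+$, which vanishes when $F\notin\mathcal D$. We have $(u_j-x_j(F))^+=u_j^+-\min\{u_j^+,x_j(F)\}$ and $U^R-U^S=W^*$. Condition (4) is therefore equivalent to

$$\sum_j\ell_j(F)\le W^*\mathbf 1_{F\in\mathcal D}\qquad\text{for all }F\subseteq\mathbb I.\tag{8}$$

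**Step 1: Each of (a) and (b) implies (8).** Take $\sigma$ from (S). If $\sigma_k<1$, the reform passes surely when $k$ votes no, and by monotonicity also when she votes yes. Since voting no is a best reply, $b_k=0$. Thus nobody promises anything to such a member, and $\pi_j(\sigma,t)=z_j$ for all $j$.

Fix $F\in\mathcal D$, with corresponding profile $v$, and let $\mathcal C=\{j:\ell_j(F)=0\}$. This set contains $\mathcal C^S$, so $|\mathcal C|\ge2$. Each $j\notin\mathcal C$ has $u_j>0$ and $b_j\ge0$, so voting yes is a best reply for her. By (7), $B_j(v,t)=z_j-\ell_j(F)$. Inequality (3) now reads $W^*-\sum_j\ell_j(F)\ge0$.

**Step 2: (8) implies robustness.** We first check that a unanimous yes vote is an equilibrium. If $\{k\}\notin\mathcal D$, member $k$ loses $b_k\ge0$ by switching. If $\{k\}\in\mathcal D$, she loses $u_k+b_k$. This is nonnegative because (8) gives

$$W^*\ge\sum_{j\ne k}(u_j-x_{jk})=W^*-u_k-b_k.$$

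Now let $\tau$ be any mixed profile, with random set of no voters $F$. By (7), $B_j(\tau,t)\ge z_j-\mathbb E\,\ell_j(F)$. By (8), for every $\mathcal C$ the left side of (3) is at least

$$W^*-W^*\Pr(F\in\mathcal D)=W(\tau).$$

Proposition 2 gives robustness in both regimes, and hence (a) and (b). ∎

**Proof of Proposition 4.** We continue to write $b_k=\sum_jx_{jk}$.

**(i)** Let $p$ attain $\nu(\mathcal D)$, and let $\theta=U^S/U^R<1$. Set $x_{jk}=\theta u_j^+p_k$ for $k\ne j$. If $F\in\mathcal D$ and $j\notin\operatorname{piv}(F)$, then $F\setminus\{j\}\in\mathcal D$, so $x_j(F)\ge\theta u_j^+$. Every member $j$ thus contributes at least $\theta u_j^+$ to (4), and (4) holds. The total promised is

$$\theta\sum_j u_j^+\big(p(\mathbb I)-p_j\big)\le\nu(\mathcal D)U^S.\tag{9}$$

The stable one-sided profiles therefore form a nonempty closed convex subset of the nonnegative orthant. On it, $\mathcal T$ is the sum of the coordinates, so the minimizers form a nonempty compact convex set.

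For $F\in\mathcal D^\circ$, condition (4) gives $b(F)=\sum_jx_j(F)\ge U^S$. Hence $\mathcal T=b(\mathbb I)\ge\nu(\mathcal D^\circ)U^S$.

**(ii)** Here $h+1\le I$, and every set of size $h+1$ belongs to $\mathcal D^\circ$. Averaging $b(F)\ge U^S$ over these sets gives the lower bound. The construction in (i) works for any feasible $p$. With $p_k=1/h$, the left side of (9) equals $\frac{I-1}{h}U^S$.

Suppose that only member $j$ has $u_j>0$. Then (4) requires $x_j(F)\ge U^S$ for all $F\subseteq\mathbb I\setminus\{j\}$ of size $h$. Averaging gives $\mathcal T\ge\frac{I-1}{h}U^S$.

Suppose instead that $H=\{j:u_j\ge U^S\}$ has at least $\kappa\ge2$ members. Let each $k$ be promised $U^S/(h+1)$ by one member of $H\setminus\{k\}$. If $|F|=h$, then $F=\operatorname{piv}(F)$ meets $H$, so (4) holds. If $|F|>h$, take $F'\subseteq F$ of size $h+1$. Every promiser $j$ has $x_j(F')\le U^S\le u_j$, so the left side of (4) is at least $\sum_jx_j(F')=U^S$. This profile attains the lower bound.

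**(iii)** Let $\gamma=(I-3)/\kappa=1+(h-4)/\kappa$, so that $1\le\gamma\le2$. We also have $\gamma\le I/(h+1)$. This is immediate if $\kappa\ge h+1$, and for $\kappa=h$ it reads $2-4/h\le2-3/(h+1)$. Let $t$ be stable, with $\sigma$ as in (S).

**Step 1: Notation.** Put $x_{jk}=t_{jk}(1)-t_{jk}(0)$, which may now be negative, and define

$$\alpha_k=\sum_{j\notin\mathcal C^S}x_{jk},\qquad\beta_k=-\sum_{j\in\mathcal C^S}x_{jk}.$$

Then $b_k=\alpha_k-\beta_k$ and $\mathcal T(t)\ge\sum_k(|\alpha_k|+|\beta_k|)$.

Let $Y=\{k:\sigma_k=1\}$ and $N=\mathbb I\setminus Y$. Since the reform passes surely, $|Y|\ge\kappa$. The equilibrium conditions give three facts.

- A member $k\in N$ is never pivotal. Hence $b_k\le0$, with equality if $\sigma_k>0$.
- An opponent $k\in Y$ has $b_k\ge0$.
- If $|Y|>\kappa$, nobody is pivotal, and $b_k\ge0$ for all $k\in Y$.

Let $y_k=b_k^+-\sigma_kb_k$ and $y=\sum_k y_k$. Then $y_k=b_k^-$ on $Y$, and $y_k=0$ on $N\cup\mathcal C^S$. Finally, put

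$$s=\sum_{k\in N}\sigma_k\alpha_k=\sum_{k\in N}\sigma_k\beta_k,\qquad d=\sum_{k\in N}(1-\sigma_k)\beta_k.$$

For $k\in N$, either $\sigma_k=0$ or $\alpha_k=\beta_k$. In both cases, $|\alpha_k|+|\beta_k|\ge(1-\sigma_k)|\beta_k|+2\sigma_k|\beta_k|$. Therefore

$$\mathcal T(t)\ge\sum_{k\in Y}(|\alpha_k|+|\beta_k|)+|d|+2|s|.\tag{10}$$

**Step 2: Two families of deviations.** If no single vote can change the outcome at $v$, then

$$B_j(v,t)-\pi_j(\sigma,t)=-u_j\mathbf 1_{f(v)=S}+y_j+\sum_kx_{jk}(\sigma_k-v_k).\tag{11}$$

First let the no voters be $N\cup E$, where $E\subseteq Y$ and $|N|+|E|\ge h+1$. The reform fails, and (11) applies. Inequality (3) with $\mathcal C=\mathcal C^S$ gives $W^*-U^R+y+\alpha(E)+s\ge0$, that is,

$$y+\alpha(E)\ge U^S-s.\tag{12}$$

Next let the no voters be a set $E\subseteq Y$ of size $h-2$. The reform passes, and (11) applies again. Since $I\ge3$, we may use (3) with $\mathcal C=\mathbb I\setminus\{j\}$, which shows that (11) is nonnegative. Summing over $j\in\mathcal C^S$ gives

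$$d\ge\beta(E).\tag{13}$$

**Step 3: The case $|Y|>\kappa$.** Here $y=0$. Average (12) over the subsets of $Y$ of size $h+1-|N|$. Since

$$\frac{|Y|}{h+1-|N|}=\frac{I-|N|}{h+1-|N|}\ge\frac I{h+1}\ge\gamma,$$

we obtain $\sum_{k\in Y}|\alpha_k|\ge\gamma(U^S-s)^+$. By (10), $\mathcal T(t)\ge\gamma(U^S-s)+2|s|\ge\gamma U^S$.

**Step 4: The case $|Y|=\kappa$.** Here $|N|=h-1$. Let

$$q=y+\alpha(Y)=\sum_{k\in Y}b_k^++\beta(Y).$$

Use (12) with $E=Y$. Then average (12) over the pairs $E\subseteq Y$, noting that $\alpha(Y)\le q$. This gives

$$q\ge U^S-s,\qquad y+\frac2\kappa q\ge U^S-s.$$

Averaging (13) gives $d\ge\rho\,\beta(Y)$, where $\rho=(h-2)/\kappa\in[0,1]$. Moreover, $|\alpha_k|+|\beta_k|\ge b_k^++b_k^-$. Hence (10) yields

$$\begin{aligned}\mathcal T(t)&\ge y+\sum_{k\in Y}b_k^++\rho\,\beta(Y)+2|s|\ \ge\ y+\rho q+2|s|\\&=\Big(y+\frac2\kappa q\Big)+\frac{h-4}\kappa\,q+2|s|\ \ge\ \gamma(U^S-s)+2|s|\ \ge\ \gamma U^S.\end{aligned}$$

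Under simple majority with $I\ge7$, we have $4\le h\le\kappa\le(I+2)/2$ and $h\ge I/2$. The last claim of (iii) follows from the bound just proved and from (ii). ∎

**Proof of Proposition 5.** Write $w=w^t$ and $a=O(t)$. Given $P$, write $p_j=\min\{w_j(a),\varphi_j(P)\}$.

Suppose that $w'$ satisfies $\sum_iw_i'(c)=W(c)$ for all $c$, and that $w_j'\ge w_j$ for all $j\notin\mathcal C$. Settling $w'(c)-w(c)$ contingent on each $c$ produces the payoffs $w'$. Nothing is retracted, and only members of $\mathcal C$ make new promises. So, to block $t$, it suffices to find such a $w'$ under which all members of a nonempty $\mathcal C$ gain.

**Step 1: Part (i).** Suppose that a deviation blocks $t$. Let $\mathcal C$ be its coalition, $w'$ its payoffs, $P$ its sincere profile, and $b=f(P)$. For $i\in\mathcal C$, we have $w_i'(b)>w_i(a)\ge p_i$. For $j\notin\mathcal C$ and any $c$ ranked weakly below $b$ in $P_j$, Lemma 1 gives $w_j'(b)\ge w_j'(c)\ge w_j(c)$. Thus $w_j'(b)\ge\varphi_j(P)\ge p_j$. Summing over all members shows that (5) fails.

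For existence, settle transfers so that $w_i=W/I$ for all $i$. All members then rank the same efficient alternative first, and it wins. For every $P$, we have $p_j\ge W(f(P))/I$, so (5) holds.

For efficiency, suppose that $W(a)<W^*$. Then the whole committee gains under $w_i'(c)=w_i(a)+(W(c)-W(a))/I$.

**Step 2: Necessity of (5).** Let $f$ be monotone and let $t$ be a strong equilibrium, so that $W(a)=W^*$. Suppose that (5) fails at $P$. Put

$$b=f(P),\qquad\varepsilon=\frac1I\Big(W(b)-\sum_jp_j\Big)>0,\qquad\mathcal C=\{j:\varphi_j(P)\ge w_j(a)\}.$$

If $\mathcal C$ were empty, we would have $\sum_jp_j\ge\sum_jw_j(b)=W(b)$. If $\mathcal C$ were $\mathbb I$, we would have $\sum_jp_j=W^*\ge W(b)$. So $\mathcal C$ is a nonempty proper subset of $\mathbb I$.

In the setting of (ii), let $k$ be a member who cannot change the winner at $P$. In the setting of (iii), let $k$ be any member outside $\mathcal C$. For each $j\ne k$, set $w_j'(b)=p_j+\varepsilon$, and choose the other values as follows.

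- If $j\notin\mathcal C$, give the alternatives below $b$ in $P_j$ values in $(p_j,p_j+\varepsilon)$. Give those above $b$ values exceeding $\max_cw_j(c)+\varepsilon$. Order all values strictly as in $P_j$. Since $p_j=\varphi_j(P)$, we have $w_j'\ge w_j$.
- If $j\in\mathcal C$, give all $c\ne b$ values below $-L$, ordered strictly as in $P_j$. For large $L$, her sincere ballot is $P_j$ with $b$ moved to the top.

Set $w_k'=W-\sum_{j\ne k}w_j'$, so that $w_k'(b)=p_k+\varepsilon$. If $k\notin\mathcal C$, then $w_k'(b)>w_k(b)$. In that case $\mathcal C\setminus\{k\}$ is nonempty, so for large $L$ we also have $w_k'(c)>w_k(c)$ for all $c\ne b$. Thus $w_j'\ge w_j$ for every $j\notin\mathcal C$.

In the setting of (ii), monotonicity shows that $b$ wins whatever ballot $k$ casts. In the setting of (iii), $k\notin\mathcal C$ implies that her first choice $c_k$ in $P_k$ differs from $b$. For one $i\in\mathcal C$, lower $w_i'(c_k)$ and raise $w_k'(c_k)$ by the same amount, until $c_k$ is $k$'s unique best alternative. The first choices are now those of $P$, except that all members of $\mathcal C$ choose $b$. So $b$ wins here too.

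In both settings, each $i\in\mathcal C$ receives $w_i(a)+\varepsilon$, a contradiction. This proves (ii). With Step 1, it also shows that in the setting of (iii), $t$ is a strong equilibrium exactly when (5) holds for all $P$.

**Step 3: From (5) to (6).** Fix first choices that elect $b$, and let $K_0$ be the set of members who choose $b$. For $j\in K_0$, we have $p_j=w_j(a)$. For $j\notin K_0$, we have $p_j\ge\min\{w_j(a),w_j(b)\}$, with equality when she ranks $b$ last. Put $\delta_j=w_j(a)-w_j(b)$. Then (5) holds for all profiles with these first choices exactly when

$$\sum_{j\in K_0}\delta_j+\sum_{j\notin K_0}\min\{\delta_j,0\}\ge0.$$

The left side equals $\min_{K\supseteq K_0}\delta(K)$, which gives (6). ∎

## References

Aumann, R. J. (1959). Acceptable points in general cooperative $n$-person games. In *Contributions to the Theory of Games IV*. Princeton University Press.

Bachrach, Y., E. Elkind, R. Meir, D. Pasechnik, M. Zuckerman, J. Rothe and J. S. Rosenschein (2009). The cost of stability in coalitional games. *Symposium on Algorithmic Game Theory*.

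Dal Bó, E. (2007). Bribing voters. *American Journal of Political Science* 51.

Geffner, I., C. Oesterheld and V. Conitzer (2025). Maximizing social welfare with side payments. arXiv:2508.07147.

Goranko, V. and P. Turrini (2012). Non-cooperative games with preplay negotiations. arXiv:1208.1718.

Groseclose, T. and J. M. Snyder (1996). Buying supermajorities. *American Political Science Review* 90.

Guttman, J. M. (1978). Understanding collective action: Matching behavior. *American Economic Review* 68.

Jackson, M. O. and S. Wilkie (2005). Endogenous games and mechanisms: Side payments among players. *Review of Economic Studies* 72.

Kavner, J. (2026). Stabilizing welfare-maximizing decisions via endogenous transfers. arXiv:2601.15563.

Lazrak, A. and J. Zhang (2023, revised 2025). Unlocking democratic efficiency: How coordinated outcome-contingent promises shape decisions. arXiv:2304.08008.

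Louis-Sidois, C. and L. Musolff (2024). Buying voters with uncertain instrumental preferences. *Theoretical Economics* 19, 1305–1349.

Monderer, D. and M. Tennenholtz (2004). $k$-implementation. *Journal of Artificial Intelligence Research* 21.

Varian, H. R. (1994). A solution to the problem of externalities when agents are well-informed. *American Economic Review* 84.
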